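# Computationally Constrained Minimax Prediction in Higher Order Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hidden Markov model of order $q$, the forward algorithm takes time exponential in $q$, even if only $s$ lags affect the transitions. We study what can be achieved with less computation. Fix $s\ge2$ and the number of states. For any known transition and emission distributions, we give a deterministic online predictor whose average Kullback–Leibler error over $T$ observations is $O(\epsilon+q/T)$. It costs $\exp\{O(\epsilon^{-(s-1)})\}$ operations per observation, whatever the order.

Assuming that random noisy 3-XOR is exponentially hard, we show that the exponent $s-1$ is optimal, even when the parameters are known and the data come from the model. Under this assumption, take large enough fixed numbers of states and observable symbols, and let $(\log T)^2\le q\le T^{1/2}$. The minimax risk under a large enough polynomial computing budget is then of exact order $(\log T)^{-1/(s-1)}$, while an unrestricted Bayes predictor attains $O(q/T)$. Under the same assumption, posterior sampling of the latent states can require time exponential in $q$ with only two lags.

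Finally, under the exponential time hypothesis, approximating the log-likelihood of worst-case data takes time doubly exponential in a power of $s$. This holds even with Normal emissions and transition probabilities bounded away from zero.

**Some Key Words**: Computational complexity, Conditional tensor factorization, Higher order hidden Markov models, Message passing, Minimax rates.

**Short/Running Title**: Computational Limits of Higher Order HMMs

## 1 Introduction

A hidden Markov model (HMM) explains observations $y_1,\dots,y_T$ through latent states $c_t\in\{1,\dots,C\}$. Much of its practical value comes from the forward algorithm, which gives likelihoods, filters and predictive distributions in time linear in $T$. A higher order HMM (HOHMM) with lags $\ell_1,\dots,\ell_s\le q$ assumes
$$
p(c_t\mid c_{1-q},\dots,c_{t-1})=p(c_t\mid c_{t-\ell_1},\dots,c_{t-\ell_s}),\qquad p(y_{1:T}\mid c_{(1-q):T})=\prod_{t=1}^T f_{c_t}(y_t).
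$$

Sarkar and Dunson (2018) developed a Bayesian treatment of these models that selects a few important lags from many candidates. Lag selection keeps the number of parameters small. It does not in general shorten the forward messages, which are indexed by all $C^q$ histories. Sarkar and Dunson identified this obstacle, replaced message passing by a Markov chain Monte Carlo sampler, and named faster online inference as a goal. This raises a basic question. Does a small number of important lags make an HOHMM computationally tractable, and to what accuracy?

Several lines of work bear on this question. Boyen and Koller (1998), Rebeschini and van Handel (2015a) and Fischer (2026) justify factorized or banded approximations through mixing conditions. Sharan et al. (2018) need no mixing, but their result, applied to an HOHMM, uses a window of order $q/\epsilon$. Rebeschini and van Handel (2015b) and El Alaoui and Montanari (2021) use entropy bounds on boundaries to localize inference on lattices and amenable graphs. Jung and Shah (2006) approximate log-partition functions by cutting a graph into small pieces.

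On the negative side, Mossel and Roch (2006), Sharan et al. (2018) and Han et al. (2024) embed parity and constraint satisfaction problems in HMMs. Their hard instances have unknown parameters and growing state spaces. In our setting the number of parameters is bounded, and the difficulty remains when they are known.

In this article, we determine the trade-off between computation and prediction error, subject to an average-case hardness assumption. Fix $s\ge 2$ and large enough numbers of states and observable symbols. Let the computing budget $\tau$ be at least a fixed power of $T$. If $q$ is at most a small multiple of $\log\tau$, exact message passing is affordable. If $q$ is at least a large multiple of $\log\tau$, we show that the minimax risk has exact order
$$
\frac qT+(\log\tau)^{-1/(s-1)}. \tag{1}
$$
The upper bound is unconditional and needs no mixing, rank or identifiability condition. The lower bound assumes the exponential hardness of random noisy 3-XOR, and it is over a class with no uniform lower bound on the transition probabilities. The order governs the statistical term in (1), and the number of important lags governs the computational term. A second lower bound, for worst-case data and growing $s$, covers models with Normal emissions and uniformly positive transitions.

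Our algorithm combines graph cutting with nested separators (Lipton and Tarjan, 1980) and recursive conditioning (Darwiche, 2001). Running times of the form $\exp(\epsilon^{-(d-1)})$ are conditionally optimal for some worst-case geometric problems in dimension $d$ (Marx, 2007; Kisfaludi-Bak et al., 2021), and we borrow the idea of routing a hard instance through a grid. Here the routing must be done by a time-homogeneous chain with exactly $s$ lags and a bounded state space. Its output must also be a typical sample from the model.

Section 2 sets up the model and the risk. Section 3 gives the algorithm, the lower bounds and the minimax rate. Section 4 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Higher Order Hidden Markov Model

### 2.1 Transition Probabilities and Emission Distributions

Throughout, $s\ge2$ and $C\ge2$. The lags $\ell_1,\dots,\ell_s\in\{1,\dots,q\}$ need not be distinct. The initial states $c_{(1-q):0}$ have an arbitrary law, and $f_1,\dots,f_C$ are arbitrary densities.

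We use the conditional tensor factorization of Yang and Dunson (2016) and Sarkar and Dunson (2018). At time $t$, allocation variables $z_{j,t}\in\{1,\dots,k_j\}$, with $k_j\le C$, are drawn independently given the past. The state is then drawn given these variables:
$$
p(z_{j,t}=h\mid c_{t-\ell_j})=\pi^{(j)}_h(c_{t-\ell_j}),\qquad p(c_t\mid z_{1,t},\dots,z_{s,t})=\lambda_{z_{1,t},\dots,z_{s,t}}(c_t). \tag{2}
$$
Every transition tensor has this form, with $k_j=C$ and $z_{j,t}=c_{t-\ell_j}$. We write $k=\max(2,k_1,\dots,k_s)$.

### 2.2 Prediction and Its Cost

Let $p_t$ be the true conditional distribution of $y_t$ given $y_{1:(t-1)}$. A predictor returns distributions $\hat p_1,\dots,\hat p_T$, where $\hat p_t$ depends only on $y_{1:(t-1)}$ and independent random bits. Its risk is
$$
\frac1T\sum_{t=1}^T E\,\mathrm{KL}(p_t,\hat p_t).
$$
We write $\mathrm{TV}$ for total variation distance. Pinsker's inequality gives $\mathrm{KL}\ge2\,\mathrm{TV}^2$.

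For general emissions, we count arithmetic operations, table look-ups and density evaluations. For finite observation alphabets, the *cost* of a predictor or sampler is the number of gates in a randomized Boolean circuit computing it, with probabilities returned as fractions. An algorithm that runs for $\tau$ steps has cost $\tau^{O(1)}$. The choice of machine model therefore affects only the constants below.

## 3 Posterior Computation

### 3.1 Message Passing at a Cost Free of the Order

The *lag graph* on a finite set $U\subset\mathbb Z$ has one edge between $t-\ell_j$ and $t$ for each $j$ and each $t$ with both points in $U$.

**Lemma 1.** *For any lags and any integer $L\ge1$, the set $U$ can be partitioned into cells of at most $L^s$ points so that at most $2s|U|/L$ edges join different cells. The partition can be found deterministically in $|U|(2L)^{O(s)}$ operations.*

Apply Lemma 1 to $\{1,\dots,T\}$. Call the pair $(j,t)$ *cut* if $t-\ell_j\le0$, or if $t-\ell_j$ and $t$ lie in different cells. The *cut model* $\tilde p$ follows (2), except that $z_{j,t}$ is uniform on $\{1,\dots,k_j\}$ whenever $(j,t)$ is cut. Under $\tilde p$ the cells are independent, and the initial law plays no role.

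**Theorem 1.** *Let $L$ be a power of two and put $\Delta=2s/L+sq/T$. The predictive densities, filters and likelihood of the cut model can be computed online with $C^2k^{O(sL^{s-1})}$ operations per observation. They have the following guarantees.*

*(a) For every sequence $y_{1:T}$, we have $p(y_{1:T})\le k^{T\Delta}\,\tilde p(y_{1:T})$. The risk of the cut predictor is at most $\Delta\log k$.*

*(b) If all transition probabilities are at least $\underline p>0$, then every sequence of positive likelihood satisfies*
$$|\log p(y_{1:T})-\log\tilde p(y_{1:T})|\le T\Delta\log(1/\underline p).$$

*(c) Suppose the emission densities are linearly independent. Let $\gamma>0$ be the minimum of $\|\sum_c u_cf_c\|_1$ over vectors with $\sum_cu_c=0$ and $\sum_c|u_c|=1$. Then*
$$
\frac1T\sum_{t=1}^TE\,\mathrm{TV}\{p(c_t\mid y_{1:t}),\tilde p(c_t\mid y_{1:t})\}\le\gamma^{-1}(2\Delta\log k)^{1/2}.
$$

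The base of the exponential is the number of latent classes $k$, which can be much smaller than $C$. The tensor factorization thus saves computation as well as parameters.

### 3.2 A Matching Lower Bound

An instance of noisy 3-XOR has $n$ variables and $m$ equations. Equation $e$ consists of three indices $v(e,1),v(e,2),v(e,3)$ and a bit $o_e$. All indices are independent and uniform on $\{1,\dots,n\}$. Under the *null* law, the $o_e$ are independent fair bits. Under the *planted* law, a secret $\xi$ is uniform on $\{0,1\}^n$ and
$$
o_e=\xi_{v(e,1)}+\xi_{v(e,2)}+\xi_{v(e,3)}+\varepsilon_e \pmod 2,
$$
where the $\varepsilon_e$ are independent Bernoulli$(\eta)$ variables.

**Assumption 1.** There is a rational $\eta\in(0,1/2)$ with the following property. For every integer $K\ge1$ there is $a>0$ such that, for all large $n$ and $m=Kn$, no Boolean circuit with at most $e^{an}$ gates has acceptance probabilities under the two laws that differ by more than $1/2$.

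This is an exponential version of the assumptions of Feige (2002) and Alekhnovich (2003). It is supported by sum-of-squares lower bounds of degree linear in $n$ (Grigoriev, 2001; Schoenebeck, 2008).

**Theorem 2.** *Let Assumption 1 hold and fix $s\ge2$. There are constants $C_0=C_0(s)$ and $A$ with the following property. For every large $\tau$, there is an HOHMM with $s$ lags, $C_0$ states, ten observable symbols, fixed initial states and order $q\le A\log\tau$ such that the following hold whenever $A(\log\tau)^{s/(s-1)}\le T\le\tau$.*

*(a) Every predictor of cost at most $\tau$ satisfies*
$$
\frac1T\sum_{t=1}^TE\,\mathrm{TV}(p_t,\hat p_t)^2\ge A^{-1}(\log\tau)^{-1/(s-1)}.
$$

*(b) If a sampler of cost at most $\tau$ draws a latent path from a law $Q(\cdot\mid y_{1:T})$, then*
$$
E\,\mathrm{TV}\{Q(\cdot\mid y_{1:T}),\,p(c_{1:T}\in\cdot\mid y_{1:T})\}\ge1/4.
$$

*The expectations are over data from this model, and the predictor and the sampler may depend on its parameters.*

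Part (b) applies with two lags and $T$ polynomial in $q$. Consider any Markov chain sampler whose initialization and sweeps take polynomial time. On these models it needs $e^{\Omega(q)}$ sweeps to approach the posterior.

The model in Theorem 2 has zero transition probabilities and states that share an emission distribution. Part (a) survives a small perturbation. Mixing each transition and emission vector with weight $T^{-3}$ of any other probability vector moves the joint law by at most $2T^{-2}$ in total variation. The left side of (a) then changes by $O(T^{-2})$. Hence (a), with a larger $A$, also holds for models with positive transitions and distinct emissions, though not with bounds on these that are uniform in $T$.

### 3.3 Unknown Lags and Unknown Parameters

Consider all HOHMMs with $s$ lags in $\{1,\dots,q\}$, $C$ states and $D$ observable symbols. The lags, transitions, emissions and initial law are unknown. Let $\mathcal R(T,q,\tau)$ be the smallest worst-case risk over this class among predictors of cost at most $\tau$.

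**Theorem 3.** *Fix $s\ge2$, $C$ and $D$. There is a constant $A$ such that the following hold for all large $T$, all $q\le T$ and all $\tau\ge T^A$.*

*(a) If $q\le A^{-1}\log\tau$, then $\mathcal R(T,q,\tau)\le A(q+\log T)/T$.*

*(b) If $q\ge A\log\tau$, then*
$$\mathcal R(T,q,\tau)\le A\{q/T+(\log\tau)^{-1/(s-1)}\}.$$

*(c) If $q\ge A\log\tau$, $C\ge C_0(s)$, $D\ge10$ and Assumption 1 holds, then*
$$\mathcal R(T,q,\tau)\ge A^{-1}\{q/T+(\log\tau)^{-1/(s-1)}\}.$$

The predictor in (b) is a Bayesian model average of cut models over lags and parameters.

For example, take $q=\lceil(\log T)^2\rceil$ and the conditions of (c). With unlimited computation, the risk is $O\{(\log T)^2/T\}$. With budget $T^B$, for any fixed $B\ge A$, it has exact order $1/\log T$ for two lags and $1/\sqrt{\log T}$ for three.

### 3.4 A Growing Number of Lags

At fixed accuracy, the cost in Theorem 1 is doubly exponential in $s\log s$. We now show that a double exponential is unavoidable for likelihood evaluation. We use uniformly positive transitions, as in the consistency theorem of Sarkar and Dunson (2018), and Normal emissions.

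The exponential time hypothesis (ETH) of Impagliazzo and Paturi (2001) implies that no deterministic algorithm solves 3-SAT on $n$ variables in time $2^{o(n)}$.

**Theorem 4.** *There are constants $\underline p,a,A>0$ and distinct means $\mu_1,\dots,\mu_8$ with the following property. Consider HOHMMs with eight states, $\mathrm{Normal}(\mu_c,1)$ emissions and all transition probabilities at least $\underline p$. The task is to approximate $T^{-1}\log p(y_{1:T})$ within $1$, given the lags, the transition table, the initial states and an arbitrary rational sequence $y_{1:T}$.*

*Under ETH, no deterministic algorithm does this in time $\exp\{\exp(as^{1/3})\}\,(8^sT)^{O(1)}$. Nor does any do it in time $T^{O(1)}$ on all instances with $q\le T^{1/2}$ and $s\le A(\log\log T)^3$.*

In contrast, Theorem 1(b) with $L=O(s)$ solves this task in $T^{1+o(1)}$ operations when $q\le T^{1/2}$ and $s\le\log\log T/(2\log\log\log T)$.

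## 4 Discussion

For a fixed number of lags and a finite alphabet, consistent prediction is possible in polynomial time at any order $q=o(T)$. Under Assumption 1, the best rate over the class is logarithmic once the order is well above $\log T$, with an exponent set by the number of lags. Averaging over cut models attains this rate.

The lower bounds have limits. Both are conditional, and the number of states $C_0(s)$ in Theorem 2 is large. Theorem 2 treats typical data but has no uniform positivity. Theorem 4 has uniform positivity but treats worst-case data and growing $s$. We do not know whether faster rates are possible for typical data when $s$, $\underline p$ and $\gamma$ are all fixed. We have also not closed the gap between $s^{1/3}$ and $s\log s$ in Section 3.4.

---

# Supplementary Materials

**Summary.** Sections S.1 and S.2 analyze the cut model. Section S.3 constructs the hard model and reduces noisy 3-XOR to it. Section S.4 derives the minimax rate, and Section S.5 treats a growing number of lags.

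## S.1 Proof of Lemma 1

We use a level-set argument in the style of Namioka (1964). Let $\nu(d)$ be the number of vectors $i\in\{0,\dots,L-1\}^s$ with $\sum_ji_j\ell_j=d$. Shifting this box by one step in coordinate $j$ removes $L^{s-1}$ points and adds as many. Hence
$$
\sum_d\nu(d)=L^s,\qquad\sum_d|\nu(d)-\nu(d-\ell_j)|\le2L^{s-1}.
$$

For $u\in\mathbb Z$ and integers $h\ge1$, put $W(u,h)=\{t\in U:\nu(t-u)\ge h\}$. Each such set has at most $L^s$ points. Each $t\in U$ belongs to $W(u,h)$ for exactly $L^s$ pairs $(u,h)$. Each edge has exactly one end in $W(u,h)$ for at most $2L^{s-1}$ pairs.

There are at most $s|U|$ edges. Writing $\partial W$ for the set of edges between $W$ and $U\setminus W$, we obtain
$$
\sum_{u,h}|\partial W(u,h)|\le2sL^{s-1}|U|=\frac{2s}L\sum_{u,h}|W(u,h)|.
$$
So some nonempty $W=W(u,h)$ has $|\partial W|\le2s|W|/L$. Make it a cell and repeat on $U\setminus W$. An edge between cells is counted when the first of its ends is removed, so there are at most $2s|U|/L$ such edges.

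To implement this, store $|W|$ and $|\partial W|$ for the at most $L^s|U|$ nonempty sets, and keep a list of those that qualify. Removing a point changes the counters of at most $(2s+1)L^s$ sets. This gives the stated number of operations. ∎

## S.2 Proof of Theorem 1

There are at most $2sT/L+sq=T\Delta$ cut pairs.

**Part (a).** Condition on the initial states and compare the joint densities of $(c,z,y)$. The cut model replaces each cut factor $\pi^{(j)}_{z_{j,t}}(c_{t-\ell_j})\le1$ by $1/k_j\ge1/k$. Summing over $c$ and $z$ and averaging over the initial states gives $p(y_{1:T})\le k^{T\Delta}\tilde p(y_{1:T})$. By the chain rule,
$$
\sum_tE\,\mathrm{KL}(p_t,\tilde p_t)=E\log\frac{p(y_{1:T})}{\tilde p(y_{1:T})}\le T\Delta\log k.
$$

**Part (b).** Sum out the $z$'s. The two chains have the same transition probabilities at times with no cut pair. At any other time, the cut probability is at most $1$ and the true one is at least $\underline p$. Thus $\tilde p(y_{1:T})\le\underline p^{-T\Delta}p(y_{1:T})$. The other direction follows from (a), since $k\le C\le1/\underline p$.

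**Part (c).** Let $\alpha$ and $\tilde\alpha$ be the laws of $c_t$ given $y_{1:(t-1)}$ in the two models. Then $p_t=\sum_c\alpha_cf_c$ and $\tilde p_t=\sum_c\tilde\alpha_cf_c$, so
$$\gamma\|\alpha-\tilde\alpha\|_1\le\|p_t-\tilde p_t\|_1\le\{2\,\mathrm{KL}(p_t,\tilde p_t)\}^{1/2}.$$
The triangle inequality gives
$$
\int p_t\sum_c\left|\frac{\alpha_cf_c}{p_t}-\frac{\tilde\alpha_cf_c}{\tilde p_t}\right|\le\|\alpha-\tilde\alpha\|_1+\|p_t-\tilde p_t\|_1\le2\|\alpha-\tilde\alpha\|_1.
$$
The left side is twice the conditional expectation of the total variation distance between the filters. Part (a) and Jensen's inequality complete the proof.

**Computation.** Let $W$ be the cell of $t$. Since cells are independent, it suffices to compute, for each $c$, the joint density under $\tilde p$ of the event $c_t=c$ and the earlier observations in $W$. The filter, the predictive density and the likelihood follow from these $C$ numbers.

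For $u\in W$, let $g_u(c')$ equal $f_{c'}(y_u)$ if $u<t$, $1\{c'=c\}$ if $u=t$, and $1$ if $u>t$. Define
$$
\psi_u=\sum g_u(c_u)\,\lambda_{z_{1,u},\dots,z_{s,u}}(c_u)\prod_{j:\,(j,u)\text{ cut}}k_j^{-1}\prod_{j:\,u+\ell_j\in W}\pi^{(j)}_{z_{j,u+\ell_j}}(c_u),
$$
where the sum is over $c_u$ and the cut variables $z_{j,u}$. Attach each remaining $z_{j,u}$ to the edge between $u-\ell_j$ and $u$. Then $\psi_u$ depends only on the variables of the edges inside $W$ that meet $u$. One evaluation takes $O(sCk^s)$ operations. The required density is the sum of $\prod_{u\in W}\psi_u$ over all edge variables.

If $L\ge2$, apply Lemma 1 to $W$ with parameter $L/2$. At most $4sL^{s-1}$ edges join different subcells. For each assignment of their variables, the remaining sum factors over the subcells. Continue recursively until the cells are single points.

Along any branch of the recursion, at most
$$4s\{L^{s-1}+(L/2)^{s-1}+\cdots\}\le8sL^{s-1}$$
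variables are enumerated. So each $\psi_u$ is evaluated at most $k^{8sL^{s-1}}$ times. The factors $|W|\le L^s$ and $sk^s$, and the cost per point of finding the partitions, are all at most $k^{O(sL^{s-1})}$. ∎

## S.3 Proof of Theorem 2

The hidden chain will divide time into $s$-dimensional boxes. In each box it draws a secret, moves its bits along observed random routes, and displays noisy parities. Put
$$
\kappa=\log2+\eta\log\eta+(1-\eta)\log(1-\eta)>0,\qquad\zeta=\kappa e^{-6s}/4,
$$
and fix an integer $K\ge(\log2)/\zeta$. For a large integer $b$, chosen below, let
$$
r=Kb,\qquad\rho=2r,\qquad m=r^{s-1},\qquad n=m/K=br^{s-2}.
$$

### S.3.1 The Lags

Take
$$
\ell_i=(\rho+1)\rho^{i-1}\quad(i<s),\qquad\ell_s=\rho^{s-1}.
$$
The order is $q=(\rho+1)\rho^{s-2}=O(m)$. Let $\mathcal X=\{0,\dots,\rho-1\}^{s-1}\times\{0,\dots,\rho\}$ and $R=|\mathcal X|=(\rho+1)\rho^{s-1}$.

Since $\rho^{s-1}$ and $\rho+1$ are coprime, every integer has a unique representation
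$$
t=uR+\sum_{i=1}^sx_i\ell_i,\qquad u\in\mathbb Z,\quad x\in\mathcal X.
$$
Indeed, $t$ modulo $\rho^{s-1}$ determines $x_1,\dots,x_{s-1}$, and $t$ modulo $\rho+1$ determines $x_s$. Call $u$ the *block* of $t$ and $x$ its *coordinates*. We use three consequences.

1. Time $t-\ell_s$ has the same $x_1,\dots,x_{s-1}$ as $t$, and time $t-\ell_1$ has the same $x_s$.
2. If $x_i\ge1$, then $t-\ell_i$ lies in the same block, with $x_i$ reduced by one.
3. Block $u$ lies in $[uR,(u+2)R)$. If $T\ge6R$, at least $T/(2R)$ blocks lie entirely in $\{1,\dots,T\}$. Call these blocks *complete*.

### S.3.2 The Hidden Chain

Let $I_2=\{0,\dots,b-1\}$, let $I_i=\{0,\dots,r-1\}$ for $3\le i\le s$, and let $H=\{r,\dots,2r-1\}$.

An *$i$-line* is a line of $\mathcal X$ in coordinate direction $i$ on which $x_j\in H$ for $j<i$ and $x_j\in I_j$ for $j>i$. There are $n$ 1-lines, indexed by $I_2\times\dots\times I_s$. For each $i\ge2$ there are $m$ $i$-lines.

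For $i\ge2$, the *entries* of an $i$-line are its points with $x_i\in I_i$. Each entry lies on exactly one $(i-1)$-line, which we call its *crossing line*. The entry has $x_{i-1}\in H$, so it comes after all entries of the crossing line.

In each block the chain acts as follows.

- **Secret.** Each 1-line draws a fair bit at $x_1=0$ and carries it along the line. These bits form $\xi\in\{0,1\}^n$.
- **Marks.** There are three independent *layers*. In each layer, each entry of an $i$-line is marked independently with probability $1/|I_i|$.
- **Registers.** In each layer, each $i$-line with $i\ge2$ carries a register with values in $\{\text{empty},0,1,*\}$. It starts empty.
- **Transfers.** At a marked entry, the crossing line supplies a value. A 1-line supplies its secret bit. Any other line supplies the bit in its register, or $*$ if it holds no bit, and then sets its register to $*$. The receiving line stores the supplied value if its register is empty, and stores $*$ otherwise.
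- **Outputs.** The *output time* of an $s$-line is its point with $x_s=r$. The line is *active* if its three registers then all hold bits. An active line outputs their sum plus independent Bernoulli$(\eta)$ noise, modulo 2.

The observation $y_t$ is the output bit if there is one, and otherwise the pattern of marks at $t$. This makes $2+8=10$ symbols.

We check that this is a time-homogeneous HOHMM. Let $c_t$ store the secret bit and the registers at $t$, the symbol $y_t$, and the truth values of
$$x_i=0,\qquad x_i=r,\qquad x_i\in H,\qquad x_i\in I_i\ \ (i\ge2).$$
By fact 1, these truth values can be copied from $c_{t-\ell_s}$ and $c_{t-\ell_1}$. They determine which rule applies at $t$. By fact 2, the previous content of an $i$-line is stored in $c_{t-\ell_i}$. Transitions from unreachable configurations are defined arbitrarily. The number of states depends only on $s$.

Fix initial states with the correct truth values. All lines restart in each block, so the observations in different blocks are independent. Whether a line is active depends only on marks that precede its output time.

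### S.3.3 Two Lemmas

**Lemma S.1.** *Let $M$ be the number of active lines in a complete block. Then $M\ge\frac34e^{-6s}m$ with probability tending to one as $b\to\infty$.*

*Proof.* Fix a layer. A 2-line holds a bit after its entries if exactly one of them is marked. This has probability $(1-1/b)^{b-1}\ge e^{-1}$.

For $i\ge3$, an $i$-line holds a bit after its entries exactly when:

- it has exactly one marked entry;
- the crossing line at that entry has no earlier mark among its points with $x_{i-1}\in H$;
- the crossing line holds a bit after its own entries.

Given the position of the marked entry, these events involve disjoint sets of marks. The first two each have probability at least $(1-1/r)^{r-1}\ge e^{-1}$. By induction, an $s$-line holds a bit with probability at least $e^{-2s}$. The layers are independent, so $EM\ge e^{-6s}m$.

Now change one mark on an $i$-line. This affects the content, after the entries, of that line and of at most one other $i$-line, namely the first other line to draw on the same crossing line. For $j\ge2$, the content of a $j$-line affects at most one $(j+1)$-line. So $M$ changes by at most 2.

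The marking probabilities sum to $3(s-1)m$. The Efron–Stein inequality therefore gives $\mathrm{var}(M)\le12sm$, and Chebyshev's inequality finishes the proof. ∎

Identify the variables of a 3-XOR instance with the 1-lines, and its equations with the $s$-lines. An index $v(e,g)$, for $g=1,2,3$, then has independent uniform coordinates $v_i(e,g)\in I_i$, for $i=2,\dots,s$.

**Lemma S.2.** *From the indices and independent randomness, one can generate the marks of a block in polynomial time so that they have the law specified by the model, and every active line $e$ holds in layer $g$ the secret bit of the 1-line $v(e,g)$.*

*Proof.* Treat each layer $g$ separately. Declare each $s$-line to be its own *owner*. For $i=s,s-1,\dots,2$, perform these steps.

1. Draw provisional marks on all $i$-lines as in the model.
2. If an $i$-line has an owner $e$ and exactly one provisional mark, move that mark to the entry $x_i=v_i(e,g)$. Keep all other marks.
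3. If $i\ge3$, look at the first mark on each $(i-1)$-line among its points with $x_{i-1}\in H$. If this is the only marked entry of an $i$-line owned by $e$, make $e$ the owner of the $(i-1)$-line.

Each $e$ owns at most one $i$-line. The marks at levels above $i$, and hence the ownership of $i$-lines, are independent of the coordinates $v_i(\cdot,g)$. Given those marks, step 2 therefore uses independent uniform positions. In the model, a single mark on a line is also uniformly placed. So the marks at each level have the correct conditional law.

By induction, an $i$-line owned by $e$ has $x_j=v_j(e,g)$ for all $j>i$. Suppose $e$ is active. The conditions in the proof of Lemma S.1 show that every line at levels $s,\dots,2$ that passed on its bit has a single marked entry and is owned by $e$. The bit therefore came from the 1-line with coordinates $v(e,g)$. ∎

### S.3.4 The Tests

Fix a complete block. Given a 3-XOR instance, generate the marks of this block by Lemma S.2, and give each active line $e$ the output $o_e$. Generate all other blocks from the model.

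Under the planted law, the resulting $y_{1:T}$ has exactly the law of the HOHMM. Under the null law, the outputs in the chosen block are independent fair bits, given all marks and all other blocks.

For $\xi'\in\{0,1\}^n$, let $d_e$ indicate that $o_e$ differs from the parity of the three bits of $\xi'$ routed to $e$. Put
$$
\Lambda(\xi')=2^{-n}\prod_{e\text{ active}}2\eta^{d_e}(1-\eta)^{1-d_e},\qquad\Lambda^*=\sum_{\xi'}\Lambda(\xi').
$$
Then $\Lambda^*$ is $2^M$ times the model probability of the outputs given the marks. Its mean under the null law is 1.

Blocks are independent, and each new mark is independent of the past. The chain rule therefore gives
$$
\Lambda^*=\prod_t2p_t(y_t), \tag{S.1}
$$
where the product is over the output times of active lines in the block.

Under the planted law, $\log\Lambda(\xi)+n\log2$ is, given the marks, a sum of $M$ independent bounded variables of mean $\kappa$. Lemma S.1 gives $M\kappa\ge3\zeta m$ with probability tending to one. Also $n\log2\le\zeta m$. Hence
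$$
P\{\log\Lambda(\xi)\ge\zeta m\}\to1. \tag{S.2}
$$

Each test below runs the given predictor or sampler once and then does exact rational arithmetic. When $T\le\tau$ and $n=O(\log\tau)$, its cost is at most $\tau^{A_1}$ for large $\tau$, where $A_1$ is an absolute constant. Its auxiliary randomness is independent of the instance. By averaging, this randomness can be fixed without reducing the difference in acceptance probabilities.

Let $a$ be the constant that Assumption 1 gives for $K$. Choose the least $b$ with $an\ge A_1\log\tau$. Then
$$
q=O(\log\tau),\qquad r\asymp(\log\tau)^{1/(s-1)},\qquad R\asymp(\log\tau)^{s/(s-1)}.
$$
In particular, $T\ge6R$ if the constant $A$ in the theorem is large enough.

**Part (a).** Write $\delta_t=\mathrm{TV}(p_t,\hat p_t)$. Let $\mathcal O$ be the set of the $m$ output times of the block. Suppose that, under the model,
$$
E\sum_{t\in\mathcal O}\delta_t\le\eta\zeta m/20. \tag{S.3}
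$$

At the output time of an active line, $p_t$ gives each of the two output symbols a probability in $[\eta,1-\eta]$. Let $\bar p_t$ be the law on these two symbols obtained by clipping $\hat p_t(\text{output }1)$ to this interval. Then $|\log\bar p_t(y_t)-\log p_t(y_t)|\le\delta_t/\eta$.

Accept the instance if $\bar\Lambda=\prod_t2\bar p_t(y_t)\ge10$, with the product taken as in (S.1). Under the null law, each factor has conditional mean 1 given the earlier outputs. So $E\bar\Lambda=1$, and the test accepts with probability at most $1/10$.

Under the planted law, (S.1) gives
$$
\log\bar\Lambda\ge\log\Lambda(\xi)-\eta^{-1}\sum_{t\in\mathcal O}\delta_t.
$$
By (S.2), (S.3) and Markov's inequality, this is at least $\zeta m/2$ with probability at least $9/10-o(1)$. This contradicts Assumption 1.

So (S.3) fails for every complete block. By the Cauchy–Schwarz inequality, each such block has $E\sum_{t\in\mathcal O}\delta_t^2\ge(\eta\zeta/20)^2m$. Summing over blocks,
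$$
\frac1T\sum_{t=1}^TE\delta_t^2\ge\Big(\frac{\eta\zeta}{20}\Big)^2\frac m{2R}\asymp\frac1r\asymp(\log\tau)^{-1/(s-1)}.
$$

**Part (b).** Run the sampler, read the secret $\xi'$ of the chosen block from the sampled path, and accept if $\Lambda(\xi')\ge10$. Since $\Lambda(\xi')\le\Lambda^*$, the test accepts with probability at most $1/10$ under the null law.

Suppose the expected total variation error of the sampler is below $1/4$. Under the planted law, the laws of $(\xi',y_{1:T})$ and $(\xi,y_{1:T})$ are then within $1/4$ of each other. By (S.2), the test accepts with probability at least $3/4-o(1)$. This again contradicts Assumption 1. ∎

## S.4 Proof of Theorem 3

Let $\Theta$ consist of all lag tuples in $\{1,\dots,q\}^s$, together with all transition and emission vectors proportional to vectors with entries in $\{1,\dots,T\}$. Then
$$|\Theta|\le q^sT^{C^{s+1}+CD}=T^{O(1)}.$$

Given a model, replace each probability $x$ by $\max(1,\lceil Tx\rceil)$ and normalize. This gives a member of $\Theta$. Its transition probabilities are at least $e^{-C/T}$ times the true ones, and its emission probabilities are at least $e^{-D/T}$ times the true ones. With the same initial law, its likelihood is therefore at least $e^{-C-D}p(y_{1:T})$.

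**Part (a).** Use the Bayes predictor for the uniform prior on $\Theta$ and uniform initial states. Its joint probability of $y_{1:T}$ is at least $|\Theta|^{-1}C^{-q}e^{-C-D}p(y_{1:T})$. Its risk is thus $O\{(q+\log T)/T\}$. The forward algorithm computes it exactly, using fractions with $T^{O(1)}$ bits, at cost at most $T^{A_0}e^{A_0q}$ for a constant $A_0$. This is at most $\tau$ if $A\ge2A_0$.

**Part (b).** Use instead the uniform mixture of the cut models of the members of $\Theta$, with $k=C$. By Theorem 1(a), its risk is at most
$$
\frac{\log|\Theta|+C+D}T+\Big(\frac{2s}L+\frac{sq}T\Big)\log C.
$$
After enlarging $A_0$, its cost is at most $T^{A_0}\exp(A_0L^{s-1})$. Take the largest power of two $L$ with $\exp(A_0L^{s-1})\le\tau^{1/2}$. Then $L\asymp(\log\tau)^{1/(s-1)}$. Since $q\ge A\log\tau\ge\log T$, the first term is $O(q/T)$.

**Part (c).** First consider the models $y_t=c_t=c_{t-q}$ with fixed binary initial states. Average uniformly over these initial states. For each $t\le q$, the true $p_t$ is a point mass at a fair bit that is independent of the past observations. So $\mathcal R(T,q,\tau)\ge(q/T)\log2$.

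Let $A'$ be the constant of Theorem 2, and take $A\ge A'$. If $T\ge A'(\log\tau)^{s/(s-1)}$, Theorem 2(a) and Pinsker's inequality give
$$\mathcal R(T,q,\tau)\ge(2/A')(\log\tau)^{-1/(s-1)}.$$
Otherwise $q/T\ge(\log\tau)^{-1/(s-1)}$, and the first bound suffices. Enlarging $A$ completes the proof. ∎

## S.5 Proof of Theorem 4

### S.5.1 Background

We use two published results.

**The PCP theorem with bounded occurrences** (Arora et al., 1998; Feige, 1998). There are $\delta>0$ and a polynomial-time map from 3-SAT formulas to formulas with three literals per clause and at most five occurrences per variable. Satisfiable formulas remain satisfiable. If the original formula is unsatisfiable, every assignment violates at least a fraction $\delta$ of the new clauses.

**Permutation routing** (Beneš, 1964). Every permutation of $\{0,\dots,2^h-1\}$ is a composition of $2h-1$ permutations, each of which changes at most one binary digit of its argument. The factors can be found in polynomial time.

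The use of routing to give constraints a regular layout follows Polishchuk and Spielman (1994). The shift set below is of the type studied by Alon and Roichman (1994). The clock sequence is a robust positioning pattern in the sense of Berkowitz and Kopparty (2016).

### S.5.2 Constraints That Use Few Shifts

Start from a 3-SAT formula on $n$ variables. Apply the PCP theorem to obtain $M=n^{O(1)}$ clauses. Let $2^h$ be the least power of two that is at least $3M$, and put $N=2h2^h$. Then $h=O(\log n)$.

**The array.** Number the occurrences of variables so that clause $i$ uses $3i,3i+1,3i+2$. Let $\sigma$ permute the occurrences of each variable cyclically and fix the unused numbers. Write $\sigma=\sigma_{2h-1}\circ\dots\circ\sigma_1$ as above.

Consider arrays of bits $\beta(j,x)$, for $0\le j<2h$ and $0\le x<2^h$. Identify $(j,x)$ with the position $j2^h+x\in\mathbb Z_N$. Impose these constraints.

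- At position $(j,\sigma_j(x))$, for $j\ge1$: $\beta(j,\sigma_j(x))=\beta(j-1,x)$.
- At position $(0,x)$: $\beta(0,x)=\beta(2h-1,x)$.
- At position $(0,3i)$: the bits $\beta(0,3i),\beta(0,3i+1),\beta(0,3i+2)$ satisfy clause $i$.

The constraints at position $v$ read only positions in $v+S_0$ modulo $N$, where
$$
S_0=\{0,1,2,-2^h\}\cup\{-2^h\pm2^i:0\le i<h\}.
$$

If the formula is satisfiable, some array satisfies every constraint. Suppose it is not. Fix an array, and let $B$ be the set of positions with a violated constraint.

The equalities split into disjoint chains, one for each $x$, and the chain for $x$ implies $\beta(0,x)=\beta(0,\sigma(x))$. So at most $|B|$ variables have inconsistent occurrences. Some assignment therefore violates at most $6|B|$ clauses. Since $2^h<6M$, we get
$$
|B|/N\ge\delta_0:=\delta/(72h).
$$

**The shifts.** By Hoeffding's inequality and a union bound, there is a multiset $G\subset\mathbb Z_N$ of size $O(\delta_0^{-1}\log N)=O(h^2)$ on which every nontrivial character has an average of squared modulus at most $\delta_0/2$. Exhaustive search finds one in time $2^{O(h^3)}$.

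For uniform $u\in\mathbb Z_N$, the proportion of $u+G$ that lies in $B$ has mean $|B|/N$. By Parseval's identity, its variance is at most $(\delta_0/2)|B|/N$. Chebyshev's inequality now shows that, in the unsatisfiable case,
$$
(u+G)\cap B\ne\emptyset\quad\text{for at least }N/2\text{ values of }u. \tag{S.4}
$$

**The clock.** Let $w=\lceil17\log(2N)\rceil$, which is at most $N$ for large $N$. We need a binary sequence $(a_t)$ of period $2N$ whose length-$w$ windows at any two distinct phases differ in more than $w/4$ places.

Draw one period uniformly at random. For two distinct phases, the $w$ pairs of compared positions form a forest. Indeed, a cycle would place a coset of a nontrivial subgroup of $\mathbb Z_{2N}$ inside an interval of at most $N$ residues, which is impossible. The $w$ differences are therefore independent fair bits.

The failure probability is at most $(2N)^2e^{-w/8}<1$. Each failure event involves $O(\log N)$ bits, so the method of conditional expectations finds a suitable sequence in polynomial time.

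### S.5.3 The Model and the Likelihood Gap

The *phase* of time $t$ is $t-1$ modulo $2N$. The state is $c_t=(\beta_t,\alpha_t,\omega_t)\in\{0,1\}^3$, where $\beta_t$ and $\alpha_t$ are fresh fair bits. In each period, the bits $\beta_t$ at phases $0,\dots,N-1$ represent an array.

The transition rule first estimates the phase. It chooses the phase whose preceding clock window is nearest to $(\alpha_{t-1},\dots,\alpha_{t-w})$, with a fixed rule for ties. It then computes a *verdict*.

- If the estimated phase is below $N$, the verdict is 1.
- If it is $N+u$, the verdict is 1 exactly when all constraints at the positions in $u+G$ hold. Here position $v\in\{0,\dots,N-1\}$ is read from $\beta_{t-(N+u-v)}$.

The bit $\omega_t$ equals the verdict with probability $1-\theta$. We fix a positive rational $\theta\le(e^{-3}/64)^{36}$. All transition probabilities are then at least $\underline p=\theta/4$.

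Each lag $N+u-v$ lies in $\{1,\dots,2N-1\}$ and belongs to $-(G+S_0)$ modulo $N$. Hence
$$
q<2N,\qquad s\le w+2|G||S_0|=O\{(\log n)^3\}.
$$

Let $\varphi$ be the standard Normal density. Fix an integer $J\ge2$ with $\varphi(J-\frac12)\le\theta\varphi(\frac12)$. Give the state $(\beta,\alpha,\omega)$ the mean $J(2\alpha+\omega)+\beta$. These eight means are distinct.

Take initial states with $\alpha_t=a_t$. Let $T$ be any multiple of $2N$, and put
$$
y_t=J(2a_t+1)+\tfrac12.
$$
The emission density at $y_t$ equals $\varphi(\frac12)$ if $(\alpha_t,\omega_t)=(a_t,1)$. Otherwise it is at most $\theta\varphi(\frac12)$.

**Satisfiable case.** Use a satisfying array in every period, with $\alpha_t=a_t$ and $\omega_t=1$. Every verdict is 1, so this single path gives
$$
p(y_{1:T})\ge\{\varphi(\tfrac12)/8\}^T.
$$

**Unsatisfiable case.** Fix any latent path. Call $t$ *costly* if $(\alpha_t,\omega_t)\ne(a_t,1)$ or if $\omega_t$ differs from the verdict. If $V$ times are costly, the path contributes at most $\varphi(\frac12)^T\theta^V$ to the likelihood.

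A wrong phase estimate requires more than $w/8$ wrong clock bits in the window. Each wrong clock bit occurs at a costly time and lies in at most $w$ windows. So at most $8V$ phase estimates are wrong.

By (S.4), at least $T/4$ times have verdict 0 if their phase is estimated correctly. Every time with verdict 0 is costly. Thus $V\ge T/4-8V$, that is, $V\ge T/36$. Summing over the $8^T$ paths,
$$
p(y_{1:T})\le\{8\theta^{1/36}\varphi(\tfrac12)\}^T\le e^{-3T}\{\varphi(\tfrac12)/8\}^T.
$$

An approximation of $T^{-1}\log p(y_{1:T})$ within 1 therefore decides satisfiability. The instance, including its transition table, can be written in time $2^{O\{(\log n)^3\}}T^{O(1)}$.

Take $T$ to be the least multiple of $2N$ above $e^{\sqrt n}$. Then $q\le T^{1/2}$ and $s\le A(\log\log T)^3$ for a constant $A$ and all large $n$. Also $\exp(as^{1/3})\le\sqrt n$ for a small enough constant $a>0$. Either algorithm described in the theorem would thus solve 3-SAT in time $2^{O(\sqrt n)}$, contrary to ETH. ∎
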